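# Partial Least Squares with Two Responses Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial least squares (PLS) regression extracts its $A$ components one after another, and recent speedups parallelize the work inside each component. This article determines whether the loop over components can be parallelized as well. With one response it can, by the classical Krylov formula. With two responses it cannot, in two senses. First, exact computation of the fitted values needs exactly $A$ successive rounds of square roots, even if all rational arithmetic is free. It still needs $\Omega(A/\log d)$ rounds if a round may contain any number of $d\times d$ eigendecompositions. These bounds are unconditional. Second, approximating a single fitted value to constant accuracy is $\mathsf P$-complete. Unless $\mathsf{NC}=\mathsf P$, it therefore cannot be done in polylogarithmic time with polynomially many processors. In the hard data sets, the predictor matrix is a first-difference matrix, the responses have logarithmically many bits, and all eigenvalue gaps are at least inverse polynomial. The answer survives arbitrary perturbations of inverse polynomial size.

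**Keywords:** partial least squares, computational complexity, parallel algorithms, chemometrics

## 1. Introduction

PLS regression is a standard calibration method in chemometrics (Wold et al., 2001). Choosing a preprocessing and a model size takes many fits, so much effort has gone into computing the same model faster. The Improved Kernel PLS (IKPLS) algorithms of Dayal and MacGregor (1997) are a leading example.

Engstrøm (2026) accelerates IKPLS with two exact identities. One replaces a sequential accumulation by matrix products that suit parallel hardware. The other obtains each $Y$ loading from the eigenvector already computed for its component. The outer loop remains: component $a+1$ waits for component $a$. Can further identities, or an entirely different algorithm, remove that wait?

In this article, I show that the answer changes between one response and two. One response is easy, by known results (Proposition 1). For two responses, Theorem 1 shows that no exact reformulation saves even one of the $A$ successive square roots. Theorems 2 and 3 show that approximation does not give a polylogarithmic algorithm either, unless $\mathsf{NC}=\mathsf P$. The reason is that PLS with two responses can evaluate an arbitrary Boolean circuit written into $Y$.

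To my knowledge, these are the first such lower bounds for PLS. Existing parallel implementations retain the loop over components (e.g., Lafaye de Micheaux et al., 2017). The closest results are the $\mathsf P$-completeness of Gaussian elimination with pivoting (Vavasis, 1989) and of the Householder and Givens methods (Leoncini et al., 1999). Those concern particular methods, and the underlying linear systems can be solved in polylogarithmic time by other means. Here the prediction itself is hard, however it is computed.

Section 2 fixes notation, and Section 3 treats exact computation. Section 4 shows that PLS executes a recurrence on $2\times2$ matrix polynomials, and Section 5 programs that recurrence. Section 6 gives further consequences and limitations, and Section 7 concludes.

## 2. Nomenclature

| Symbol | Meaning |
|---|---|
| $X$, $Y$ | predictors ($N\times K$) and responses ($N\times M$) |
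| $A$, $a$ | number of components and component counter |
| $\mathcal V_a$ | span of the first $a$ weight vectors |
| $\hat Y_a$ | fitted values with $a$ components |
| $I$, $1$ | the $2\times2$ identity and the identity on $\mathbb R^K$ |
| $\lVert\cdot\rVert$ | Euclidean or spectral norm |

PLS1 means $M=1$, and PLS2 means $M\ge2$. For a subspace $\mathcal V$ with basis matrix $V$ such that $XV$ has full column rank, put
$$
\begin{aligned}
B(\mathcal V)&=V(V^TX^TXV)^{-1}V^TX^TY,\\
S(\mathcal V)&=X^T\bigl(Y-XB(\mathcal V)\bigr),\qquad G(\mathcal V)=S(\mathcal V)^TS(\mathcal V).
\end{aligned}\tag{1}
$$
PLS starts from $\mathcal V_0=\{0\}$ and sets
$$
\mathcal V_{a+1}=\mathcal V_a+\operatorname{span}\bigl(S(\mathcal V_a)\tilde q_{a+1}\bigr),\qquad \hat Y_a=XB(\mathcal V_a),\tag{2}
$$
where $\tilde q_{a+1}$ is a top eigenvector of $G(\mathcal V_a)$. NIPALS and both IKPLS algorithms compute this model (Höskuldsson, 1988; Dayal and MacGregor, 1997). In IKPLS notation, $S(\mathcal V_a)$ is the deflated matrix $(X^TY)_{a+1}$.

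$\mathsf{NC}$ is the class of problems solved by uniform Boolean circuits of polynomial size and polylogarithmic depth. For $\mathsf{NC}^2$, the depth is of the order of the squared logarithm of the input length. $\mathsf P$-completeness refers to logarithmic-space reductions.

The constructions use $N=K=2L$. A vector in $\mathbb R^{2L}$ is split into blocks $f_0,\dots,f_{L-1}\in\mathbb R^2$ and identified with the polynomial $\sum_kf_kz^k$. A $2L\times2$ matrix is likewise a $2\times2$ matrix polynomial, and $\langle F,F'\rangle=\sum_kF_k^TF'_k$. Define
$$
(Df)_k=f_k-f_{k+1}\quad(f_L=0),\qquad H=D^TD,\qquad J=\sum_{k<L}z^kI .
$$
Thus $1-D$ is the backward shift, and $D^T$ multiplies by $1-z$ and discards the term of degree $L$. Also $\|D\|\le2$, $\|D^{-1}\|\le L$, $DI=I$ and $D^TJ=I$. The matrix $J$ is the indicator matrix of two classes.

## 3. Exact computation

A *program of degree $d$* is a finite decision tree whose inputs are the entries of $X$ and $Y$. Real constants, the four arithmetic operations and comparisons are free. In one *round*, the program submits any number of nonzero polynomials of degree at most $d$, with coefficients it has already computed, and receives their real roots.

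For $d=2$, a round amounts to a layer of square roots. A symmetric eigendecomposition or singular value decomposition of size $d$ takes at most two rounds, one for eigenvalues and one for norms. Bajaj (1988) and Bannister et al. (2015) use Galois groups to prove impossibility results in related models.

The following combination of known facts settles PLS1.

**Proposition 1.** *For $M=1$, $\hat Y_A$ can be computed with no rounds. For rational data, it can be computed exactly in $\mathsf{NC}^2$.*

*Proof.* By Helland (1988), $\mathcal V_A$ is spanned by the vectors $(X^TX)^jX^TY$ with $0\le j<A$. Take the longest initial segment $V$ of these vectors with $\det(V^TX^TXV)\ne0$, and apply (1). Matrix powers, determinants and inverses over $\mathbb Q$ are in $\mathsf{NC}^2$ (Berkowitz, 1984; Cook, 1985). ∎

For the rest of this section, let $M=2$ and $N,K\ge2A$. Treat the data as indeterminates, and let $\mathbb F_0=\mathbb C(X,Y)$.

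Running (2) with either eigenvector allowed at each step gives a binary tree of depth $A$. A node is a sequence of chosen eigenvalues. It carries a subspace, the matrices (1), and the discriminant
$$
\Delta=(G_{11}-G_{22})^2+4G_{12}^2 .
$$
Let $\mathbb F_{a+1}$ be $\mathbb F_a$ with the square roots of all $2^a$ discriminants at depth $a$ adjoined. Part (i) of the next lemma shows that the tree is well defined.

### 3.1 Galois group

**Lemma 1.**

1. *There is a real data set near which all nodes are analytic, all discriminants at depths below $A$ are nonzero, and sibling leaves have different fitted values.*
2. *For each $0\le a<A$, there is a real data set near which all nodes of depth at most $a$ are analytic, and at which exactly one discriminant of depth $a$ vanishes. At that node, $G_{11}-G_{22}$ and $G_{12}$ have independent differentials.*

*Proof.* Take $L=A$, padding the data with zeros if $N$ or $K$ exceeds $2A$. Let $Y=J$, and obtain $X$ from $D$ by multiplying the column indexed by $z^ke_j$ by a number $\sigma_{k,j}>0$. Put
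$$
\mathcal V(m,m')=\operatorname{span}\{z^ke_1:k<m\}+\operatorname{span}\{z^ke_2:k<m'\}.
$$
The matrix $X$ maps this coordinate subspace onto itself. Hence the fit equals $J$ on these coordinates and zero elsewhere. For $m,m'<A$, it follows that
$$
S=\bigl[\sigma_{m,1}z^me_1,\ \sigma_{m',2}z^{m'}e_2\bigr],\qquad G=\operatorname{diag}(\sigma_{m,1}^2,\sigma_{m',2}^2).
$$
If the diagonal entries differ, the two children carry $\mathcal V(m+1,m')$ and $\mathcal V(m,m'+1)$. They depend analytically on the data because the eigenvalues are simple. Taking all $\sigma_{k,j}$ distinct proves (i).

For (ii), take them distinct except for $\sigma_{a,1}=\sigma_{0,2}$. The only tie is at $\mathcal V(a,0)$, and only one path leads there. Varying $\sigma_{0,2}$ changes $G_{11}-G_{22}$ to first order and keeps $G_{12}=0$.

Now add $x(z^a-z^{a-1})e_1$ to the column of $X$ indexed by $z^0e_2$, omitting $z^{a-1}$ if $a=0$. This changes no fit on $\mathcal V(m,0)$, and it changes no $S(\mathcal V(m,0))$ with $m<a$. The path is therefore unchanged, and at its end $G_{12}=x\sigma_{0,2}$. ∎

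The next proof follows the pattern used for iterated polynomials by Odoni (1985) and Stoll (1992).

**Lemma 2.** *For $a\le A$, the extension $\mathbb F_a/\mathbb F_0$ is Galois, and its group consists of all automorphisms of the rooted binary tree of depth $a$.*

*Proof.* Automorphisms of an algebraic closure of $\mathbb F_0$ that fix $\mathbb F_0$ permute the nodes and preserve the tree. One that fixes every node up to depth $a$ fixes $\mathbb F_a$. So the extension is Galois, and its group embeds in the automorphism group of the tree, which has order $2^{2^a-1}$. By induction, it suffices to assume the claim for $a$ and prove $[\mathbb F_{a+1}:\mathbb F_a]=2^{2^a}$.

The analytic nodes of Lemma 1(ii) embed $\mathbb F_a$ in the field of meromorphic germs at that data set. The exceptional discriminant factors as
$$
(G_{11}-G_{22}+2iG_{12})(G_{11}-G_{22}-2iG_{12}),
$$
and the two factors have independent differentials. The order of vanishing along the zero set of the first factor is an integer valuation. It equals $1$ on this discriminant and $0$ on all others of depth $a$.

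By the inductive hypothesis, the Galois group is transitive on the nodes of depth $a$. Each of them therefore has such a valuation. Hence no nonempty product of the $2^a$ discriminants is a square in $\mathbb F_a$, and Kummer theory gives the required degree. ∎

### 3.2 Runtime

**Theorem 1.** *Let $M=2$, $N,K\ge2A$ and $d\ge2$. A program of degree $d$ that computes $\hat Y_A$ on some nonempty open set of data uses at least $A/\lfloor\log_2d\rfloor$ rounds. For $d=2$, the bound is attained.*

*Proof.* Suppose the program uses at most $r$ rounds. Its values are semialgebraic functions of the data. On some open ball, it therefore follows one path, and its values are analytic and algebraic over $\mathbb F_0$. Shrink the ball once per component to avoid the zeros of the current discriminant. The PLS run is then an analytic path in the tree, and the output is the fitted matrix of a leaf.

Label the leaves by integers modulo $2^A$, with the first choice as the least significant bit. Adding $1$ is an automorphism of the tree. By Lemma 2, it is induced by a field automorphism $g$, which extends to the algebraic closure. The power $g^{2^A}$ fixes every leaf, while $g^{2^{A-1}}$ exchanges every leaf with its sibling. By Lemma 1(i), the orbit of $\hat Y_A$ under $g$ has size exactly $2^A$.

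Let $m=\operatorname{lcm}(1,\dots,d)$. If an automorphism fixes the coefficients of a nonzero polynomial of degree at most $d$, its $m$th power fixes the roots. By induction on rounds, $g^{m^r}$ fixes every computed value. Thus $2^A$ divides $m^r$, which gives $A\le r\lfloor\log_2d\rfloor$.

Finally, (2) needs no normalization, so one square root per component suffices. ∎

## 4. PLS2 as a polynomial recurrence

Theorem 1 leaves open the possibility of fast parallel approximation. Ruling this out requires control over long PLS runs.

The starting point is Theorem 1 of Engstrøm (2026), by which the $Y$ loading is proportional to $\tilde q_a$. Deflation therefore changes $S$ only in the response direction $\tilde q_a$. For the data $(D,J)$, this change turns out to be multiplication by $z$, and $G=I$ at every step. A small perturbation of $J$ then decides every eigenvector.

Let $L=2A$. Let $C=\sum_{k<L}C_kz^k$ have symmetric $2\times2$ coefficients with $\|C_k\|\le2L$, and define
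$$
[F,F']=\sum_{i,j}F_i^TC_{i+j}F'_j .
$$

> **Algorithm 1** (with tolerance $\eta$)
>
> Set $\Theta_0=I$. For $a=0,\dots,A-1$:
>
> 1. Let $v_a$ be a unit top eigenvector of any symmetric matrix within $\eta$ of $[\Theta_a,\Theta_a]$.
> 2. Set $\Theta_{a+1}=\Theta_a\bigl(I+(z-1)v_av_a^T\bigr)$.

The factors in line 2 are the degree-one paraunitary, or Blaschke–Potapov, factors of filter bank theory (Vaidyanathan, 1993). For any unit vectors $v_a$, put
$$
u_a=\Theta_av_a,\qquad \mathcal U_a=\operatorname{span}(u_0,\dots,u_{a-1}),\qquad Z_a=\sum_{i<a}u_iv_i^T .
$$

From here on, $O^*(x)$ denotes a quantity of norm at most $L^cx$ for an absolute constant $c$. In this section, $0<\varepsilon\le L^{-c_0}$ for a sufficiently large absolute constant $c_0$, and $X,Y$ are any real matrices with
$$
\|X-D\|\le\varepsilon^2,\qquad \|Y-(J+\varepsilon C)\|\le\varepsilon^2.\tag{3}
$$

### 4.1 Correctness

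**Lemma 3.** *For $0\le a\le A$:*

1. *The columns of $\Theta_a$ are orthonormal and orthogonal to $\mathcal U_a$.*
2. *$D\mathcal U_a=\mathcal U_a$ and $H\mathcal U_a\subseteq\mathcal U_a+\operatorname{col}\Theta_a$.*
3. *$\Theta_a=I-D^TZ_a$ and $D(\Theta_a+Z_a)=\Theta_a$.*

*Proof.* The matrix $\langle F,F'\rangle$ is the mean of $F(z)^*F'(z)$ over the unit circle, where every factor in line 2 is unitary. Hence $\langle\Theta_a,\Theta_a\rangle=I$. For $i<a$, the matrix $\langle\Theta_i,\Theta_a\rangle$ is the value at $0$ of the product of factors $i,\dots,a-1$. This product begins with $I-v_iv_i^T$, so $\langle u_i,\Theta_a\rangle=0$.

Next, $\mathcal U_a+\operatorname{col}\Theta_a=\mathbb R^2+z\mathcal U_a$, because this holds at $a=0$ and step $a$ enlarges both sides by $zu_a$. The backward shift maps this space into $\mathcal U_a$. Since $D$ is invertible, $D\mathcal U_a=\mathcal U_a$. Since $D^T$ multiplies elements of $\mathcal U_a$ by $1-z$, (ii) follows.

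Summing $\Theta_{i+1}-\Theta_i=(z-1)u_iv_i^T$ gives $\Theta_a=I-(1-z)Z_a$. Comparing the coefficients of positive degree gives $(1-D)\Theta_a=DZ_a$. ∎

**Lemma 4.** *There are $K\times K$ matrices $\Omega$ and $\Phi=\Phi^T=O^*(1)$, independent of the $v_a$, such that:*

1. *$\Omega=1+\varepsilon\Phi+O^*(\varepsilon^2)$.*
2. *$\Omega I=X^TY$, and $\Omega Hf=X^TX\Omega f$ whenever $\deg f\le L-2$.*
3. *$\langle\Theta_a+Z_a,\Phi(\Theta_a+Z_a)\rangle-\langle Z_a,\Phi Z_a\rangle=[\Theta_a,\Theta_a]$ for $a<A$.*

*Proof.* Define Chebyshev polynomials by $\pi_{-1}=0$, $\pi_0=1$ and $\pi_{k+1}(x)=x\pi_k(x)-\pi_{k-1}(x)$. They satisfy $|\pi_k|\le k+1$ on $[-2,2]$.

The symmetric matrix $\Lambda=2-DD^T$ has norm at most $2$. For $k\le L-2$, it sends $z^kI$ to $(z^{k-1}+z^{k+1})I$, with the first term omitted at $k=0$. Hence $\pi_k(\Lambda)I=z^kI$ for $k<L$. Let $C_k$ act on each block separately, and put
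$$
E=\sum_{k<L}\pi_k(\Lambda)C_k,\qquad \Phi=D^TED .
$$
Then $E$ is symmetric, commutes with $\Lambda$, has norm $O^*(1)$, and satisfies $EI=C$.

Write $E_{ij}$ for the $2\times2$ blocks of $E$, taken as zero for negative indices. Commutation with $\Lambda$ gives
$$
E_{i+1,j}-E_{i,j-1}=E_{i,j+1}-E_{i-1,j}\qquad(0\le i,j\le L-2).
$$
Since $E_{k0}=C_k$, it follows that $E_{ij}-E_{i-1,j-1}=C_{i+j}$ for $i+j<L$. By Lemma 3(iii), the left side of (iii) is
$$
\langle\Theta_a,E\Theta_a\rangle-\langle(1-D)\Theta_a,E(1-D)\Theta_a\rangle .
$$
This equals $[\Theta_a,\Theta_a]$ because $2\deg\Theta_a<L$.

For $k\le L-2$, we have $z^{k+1}I=(2-H)z^kI-z^{k-1}I$, where the last term is read as $I$ at $k=0$. So (ii) defines $\Omega$ uniquely. The matrix $1+\varepsilon\Phi$ commutes with $H$ and sends $I$ to $D^T(J+\varepsilon C)$. The differences $d_k=(\Omega-1-\varepsilon\Phi)z^kI$ therefore satisfy $d_{-1}=d_0=O^*(\varepsilon^2)$ and
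$$
d_{k+1}=(2-H)d_k-d_{k-1}+(H-X^TX)\Omega z^kI .
$$
The solution operators of this recurrence are the $\pi_j(2-H)$, which have norm at most $L$. Moreover, $\|H-X^TX\|\le5\varepsilon^2$. Hence $\max_k\|d_k\|\le O^*(\varepsilon^2)(1+\max_k\|d_k\|)$, which proves (i). ∎

**Proposition 2.** *Every PLS run on data satisfying (3) determines a run of Algorithm 1 with tolerance $O^*(\varepsilon)$, such that*
$$
\begin{aligned}
\hat Y_a&=Z_a+O^*(\varepsilon)&&(a\le A),\\
G(\mathcal V_a)&=I+2\varepsilon[\Theta_a,\Theta_a]+O^*(\varepsilon^2)&&(a<A).
\end{aligned}
$$

*Proof.* The $v_a$ are chosen inductively so that $\mathcal V_a=\Omega\mathcal U_a$ holds exactly. The estimates at step $a$ use only this identity, so errors do not accumulate. Assume the identity at $a$, and drop the index from $\Theta$, $Z$ and $\mathcal U$.

By Lemma 3(ii), $B(\mathcal V_a)=\Omega(D^{-1}Z-\Xi)$ for some $\Xi$ with columns in $\mathcal U$. Lemmas 3(iii) and 4(ii) give
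$$
S(\mathcal V_a)=\Omega(\Theta+H\Xi).
$$
The normal equations say that $\langle u,\Omega^T\Omega(\Theta+H\Xi)\rangle=0$ for $u\in\mathcal U$. Here $\langle u,\Theta\rangle=0$ and $\Omega^T\Omega=1+2\varepsilon\Phi+O^*(\varepsilon^2)$.

Taking the columns of $\Xi$ for $u$ and using $H\succeq L^{-2}$ gives $\Xi=O^*(\varepsilon)$. This proves the formula for $\hat Y_a$. It also reduces the normal equations to
$$
\langle u,H\Xi\rangle=-2\varepsilon\langle u,\Phi\Theta\rangle+O^*(\varepsilon^2)\|u\| .
$$
By Lemma 3, $\langle\Theta+Z,H\Xi\rangle=\langle\Theta,D\Xi\rangle=0$. Taking the columns of $Z$ for $u$ thus yields
$$
\langle\Theta,H\Xi\rangle=2\varepsilon\langle Z,\Phi\Theta\rangle+O^*(\varepsilon^2).
$$
Consequently,
$$
G(\mathcal V_a)=I+2\varepsilon\bigl(\langle\Theta,\Phi\Theta\rangle+\langle Z,\Phi\Theta\rangle+\langle\Theta,\Phi Z\rangle\bigr)+O^*(\varepsilon^2).
$$
By Lemma 4(iii), this is the stated formula.

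Take $\tilde q_{a+1}$ of unit length. By Lemma 3(i) and (ii), $\Theta+H\Xi$ equals $\Theta(I+O^*(\varepsilon))$ modulo $\mathcal U$, where the last factor is a constant matrix. Hence $\mathcal V_{a+1}=\Omega\mathcal U_{a+1}$ for a unit vector $v_a=\tilde q_{a+1}+O^*(\varepsilon)$. Conjugate $(G(\mathcal V_a)-I)/(2\varepsilon)$ by the rotation taking $\tilde q_{a+1}$ to $v_a$. The result has top eigenvector $v_a$ and is within $O^*(\varepsilon)$ of $[\Theta,\Theta]$. ∎

## 5. Evaluation of circuits by PLS2

A *circuit* is a list of gates $1,\dots,n$ with values $s_g\in\{-1,1\}$. Each gate $g$ is either a given constant or the NAND of two earlier gates $i,i'$. In the latter case,
$$
s_g=\operatorname{sign}(1-s_i-s_{i'}),
$$
and $(i,g)$ and $(i',g)$ are *wires*, counted with multiplicity. Computing $s_n$ is $\mathsf P$-complete (Ladner, 1975; Greenlaw et al., 1995).

Group the steps of Algorithm 1 into *ticks*. Tick $t$ consists of the *double step* $3t,3t+1$ and the *single step* $3t+2$. The construction keeps $\Theta_{3t}$ close to $\operatorname{diag}(z^{2t},z^t)$ and uses the small off-diagonal coefficients as a tape.

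Step $3t$ meets a near tie and selects approximately $(1,\pm1)/\sqrt2$, which computes a sign. The next step selects almost the perpendicular direction, and its small deviation records the sign. The single step advances the tape.

Define
$$
\tau_g=24(g+4ng^2),\qquad A=3\tau_n+1,\qquad L=2A,\qquad h=2^{-c_1\lceil\log_2L\rceil},
$$
where $c_1$ is a sufficiently large absolute integer. The quadratic spacing is the usual Sidon set device (Erdős and Turán, 1941).

Tick $\tau_g$ *opens* gate $g$, and tick $\tau_g+3$ *closes* it. All other ticks are *idle*. Let $\rho_t^*=h^8$ if $\tau_g<t\le\tau_g+3$ for some $g$, and let $\rho^*_t=0$ otherwise.

Wires are encoded by the pattern
$$
p_2=p_3=p_{10}=p_{11}=1,\qquad p_6=p_7=-3,\qquad p_k=0\ \text{otherwise},
$$
through the sequence
$$
\omega_k=\sum_{\text{wires }(i,g)}p_{k-3\tau_g-\tau_i}.
$$
Put $\mu_{4t}=6\rho_t^*$, $\mu_{4t+1}=6\rho^*_{t+1}$ and $\mu_{4t+2}=\mu_{4t+3}=0$. Then set
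$$
C_k=\begin{pmatrix}\alpha_k&\gamma_k\\ \gamma_k&\beta_k\end{pmatrix},\qquad
\alpha_k=-\lfloor k/2\rfloor+h\omega_k+\mu_k,\qquad \beta_k=-2\lfloor k/2\rfloor,\tag{4}
$$
where $\gamma_k=0$ unless $3$ divides $k$, and
$$
\gamma_{3t}=\begin{cases}
h^4&\text{if $t$ is idle},\\
3h^9s_g&\text{if $t$ opens a constant gate $g$},\\
3h^9&\text{if $t$ opens a NAND gate},\\
0&\text{if $t$ closes a gate}.
\end{cases}
$$
These formulas make sense for all integers $k$, and so extend $[\cdot,\cdot]$ to Laurent polynomials. Only $0\le k<L$ enters the data or Algorithm 1.

### 5.1 Correctness

A *tape* is a finitely supported real sequence $y=(y_e)_{e\in\mathbb Z}$. Define
$$
\ell_k(y)=-2\sum_{e-k\text{ even}}y_e-\sum_{e-k\text{ odd}}y_e,\qquad
\operatorname{read}_k(y)=\sum_ey_e(\omega_{k+e+1}-\omega_{k+e}).
$$

The *ideal tape* $y^*$ starts at zero. If tick $t$ opens or closes gate $g$, its double step adds $s_g(\rho^*_{t+1}-\rho^*_t)$ to $y^*_{t-1}$ and subtracts the same amount from $y^*_t$. In every tick $t$, the single step adds $\ell_t(y^*)$ to $y_t^*$.

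In units of $h^8s_g$, the cells $\tau_g-1,\dots,\tau_g+3$ evolve as follows.

| Tick | After the double step | After the single step |
|---|---|---|
| $\tau_g$ | $(1,-1,0,0,0)$ | $(1,0,0,0,0)$ |
| $\tau_g+1$ | $(1,0,0,0,0)$ | $(1,0,-2,0,0)$ |
| $\tau_g+2$ | $(1,0,-2,0,0)$ | $(1,0,-2,1,0)$ |
| $\tau_g+3$ | $(1,0,-2,0,1)$ | $(1,0,-2,0,1)$ |

Call these five cells the *record* of $g$. A finished record has zero sum on each parity class, so it contributes nothing to any $\ell_k$. The table therefore holds for every gate, and the ideal tape does not change between gates.

Call tick $t$ *quiet* if $\omega_k=0$ for $4t-1\le k\le4t+3$.

**Lemma 5.** *We have $|\omega_k|\le6$, and the following hold.*

1. *Ticks $\tau_g-1,\dots,\tau_g+3$ are quiet. In a tick $t$ that is not quiet, $\rho_t^*=\rho_{t+1}^*=\ell_t(y^*)=0$.*
2. *Before the single step of tick $t$, $\operatorname{read}_{3t+2}(y^*)=0$.*
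3. *At the start of a tick $t$ that opens or closes gate $g$, the number $\gamma_{3t}+\ell_t(y^*)+h\operatorname{read}_{3t}(y^*)$ has sign $s_g$ and modulus at least $3h^9$.*

*Proof.* The numbers $3\tau_g+\tau_i$ with $i\le g$ are distinct multiples of $24$. Indeed, such a number determines both $3g+i$ and $3g^2+i^2$. If $(i,g)$ and $(i',g')$ give the same two values and $g\ne g'$, dividing the differences gives $g+g'=i+i'$. This forces $i=g$ and $i'=g'$, and then $g=g'$, a contradiction.

Patterns of different wires therefore have disjoint supports, so $|\omega_k|\le6$. Since $(g,g)$ is not a wire, $\omega$ vanishes on $[4\tau_g-12,\,4\tau_g+25]$. This proves (i).

For (ii) and (iii), the record currently being written involves only $\omega_k$ with $4\tau_g-1\le k\le4\tau_g+15$, so it contributes nothing. A finished record of gate $j$ and a wire $(i,g)$ contribute
$$
h^8s_j\,\chi(k+\tau_j-3\tau_g-\tau_i)
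$$
to $\operatorname{read}_k(y^*)$, where
$$
\chi(x)=(p_x-p_{x-1})-2(p_{x+2}-p_{x+1})+(p_{x+4}-p_{x+3}).
$$
The nonzero values of $\chi$ are:

| $x$ | $-2$ | $0$ | $4$ | $6$ | $10$ | $12$ |
|---|---|---|---|---|---|---|
| $\chi(x)$ | $1$ | $-3$ | $8$ | $-8$ | $3$ | $-1$ |

None of these $x$ is $2$ modulo $3$, which proves (ii).

At an opening tick, the argument of $\chi$ is a multiple of $24$, so only $\chi(0)$ contributes. By distinctness, this selects exactly the inputs of the gate being opened. The number in (iii) is then $3h^9(1-s_i-s_{i'})$ for a NAND gate and $3h^9s_g$ for a constant gate.

At a closing tick, the argument of $\chi$ is odd. The number in (iii) is then $\ell_t(y^*)=h^8s_g$. ∎

Now consider an actual run of Algorithm 1. In tick $t$, write
$$
v_{3t}=v=(\cos\psi,\sin\psi)^T,\qquad v^\perp=(\sin\psi,-\cos\psi)^T .
$$
Define $\theta$ and $\theta'$ by $v_{3t+1}\propto v^\perp+\theta v$ and $v_{3t+2}\propto(1,\theta')^T$. Their existence is part of the induction below.

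Attach to the run a number $\rho$ and a tape $y$, both initially zero. The double step makes the updates
$$
\rho\mathrel{+}=\theta\sin\psi\cos\psi,\qquad y_{t-1}\mathrel{+}=\theta\sin^2\psi,\qquad y_t\mathrel{-}=\theta\cos^2\psi,\tag{5}
$$
and the single step adds $\theta'$ to $y_t$. Put $\varphi(z)=\sum_ey_e(z^{-e}-z^{-e-1})$ and
$$
\Psi=\begin{pmatrix}\rho(z-z^{-1})&-\varphi(z^{-1})\\ \varphi(z)&-\rho(z-z^{-1})\end{pmatrix}.
$$

**Lemma 6.** *Let $\Theta$ be $\Theta_{3t}$ or $z^{-1}\Theta_{3t+2}$, and let $\rho,y$ have their values at that moment. If all preceding $\theta,\theta'$ have modulus at most $3h^8$, then*
$$
\Theta=\bigl(I+\Psi+O^*(h^{16})\bigr)\operatorname{diag}(z^{2t},z^t),\tag{6}
$$
*where the error is measured by the sum of the moduli of all coefficients. For $j=0,1,2$, the symmetric matrix $\Gamma^j=[\Theta,z^j\Theta]$ satisfies, up to $O^*(h^{12})$,*
$$
\begin{aligned}
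\Gamma^j_{11}&=\alpha_{4t+j}-2\rho+2h\rho(\omega_{4t+j+1}-\omega_{4t+j-1}),\\
\Gamma^j_{22}&=\beta_{2t+j}+4\rho,\\
\Gamma^j_{12}&=\gamma_{3t+j}+\ell_{t+j}(y)+h\operatorname{read}_{3t+j}(y).
\end{aligned}\tag{7}
$$

*Proof.* The product of the two factors of a double step is
$$
z\Bigl(I+\theta\bigl((z-1)v(v^\perp)^T+(1-z^{-1})v^\perp v^T\bigr)+O(\theta^2)\Bigr).
$$
The factor of a single step is
$$
\left(I+\theta'\begin{pmatrix}0&z-1\\1-z^{-1}&0\end{pmatrix}+O(\theta'^2)\right)\operatorname{diag}(z,1).
$$
Move all diagonal monomial factors to the right. In tick $t$, this multiplies lower left entries by $z^{-t}$ and upper right entries by $z^t$, which preserves the coefficient norm. The linear terms then add up to $\Psi$. The norm is submultiplicative, so all remaining terms total $O(A^2h^{16})$. This proves (6).

Insert (6) into the bracket. Products of $\Psi$ with $\gamma$ or $\mu$, and all second-order terms, are $O^*(h^{12})$. Up to such errors, the diagonal entries are
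$$
\alpha_{4t+j}+2\rho(\alpha_{4t+j+1}-\alpha_{4t+j-1}),\qquad
\beta_{2t+j}-2\rho(\beta_{2t+j+1}-\beta_{2t+j-1}).
$$
With $k=3t+j$, the off-diagonal entry is
$$
\gamma_k+\sum_ey_e\bigl(\beta_{k-e}-\beta_{k-e-1}+\alpha_{k+e+1}-\alpha_{k+e}\bigr).
$$
The floor terms in (4) contribute $-2$ to the last parenthesis if $e-k$ is even, and $-1$ if it is odd. Substitution gives (7). ∎

**Proposition 3.** *In every run of Algorithm 1 with coefficients (4) and tolerance $h^{12}$, all $\theta,\theta'$ have modulus at most $3h^8$. For each $a<A$, the eigenvalues of $[\Theta_a,\Theta_a]$ differ by at least $h^9$. Moreover,*
$$
v_{A-1}v_{A-1}^T=\tfrac12\begin{pmatrix}1&s_n\\ s_n&1\end{pmatrix}+O^*(h^3).
$$

*Proof.* Let $\rho_t$ be the value of $\rho$ at the start of tick $t$. Its ideal value is $\rho_t^*$. I prove by induction over double and single steps that
$$
\text{$\rho$ and every $y_e$ stay within $h^{10}$ of their ideal values.}\tag{8}
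$$
By (5) and the table of ideal values, (8) bounds all preceding $\theta,\theta'$ by $3h^8$. So Lemma 6 applies.

**a) First half of the double step.** Up to the tolerance in the matrix entries, $(\cos2\psi,\sin2\psi)$ points in the direction of $(\Gamma^0_{11}-\Gamma^0_{22},\,2\Gamma^0_{12})$. For $j=0,1$, (7) gives
$$
\Gamma^j_{11}-\Gamma^j_{22}=6(\rho^*_{t+j}-\rho_t)+O^*(\nu_t),\qquad
\nu_t=\begin{cases}h^{12}&\text{if $t$ is quiet},\\ h^{11}&\text{otherwise}.\end{cases}\tag{9}
$$
The second case uses $|\rho_t|\le h^{10}$, which follows from (8) and Lemma 5(i).

In an idle tick, $\Gamma^0_{12}=h^4+O^*(h^8)$ and (9) is $O(h^8)$. Hence $\cos2\psi=O^*(h^4)$.

In a tick that opens or closes gate $g$, (8) and Lemma 5(iii) give
$$
s_g\Gamma^0_{12}\ge3h^9-O^*(h^{10})\ge2h^9 .
$$
Hence $\sin2\psi$ has sign $s_g$. The preceding tick is idle and quiet, so $\rho_t=\rho_t^*+O^*(h^{12})$ by (11) below, applied to that tick. The current tick is also quiet, and (9) gives $\cos2\psi=O^*(h^3)$.

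**b) Second half of the double step.** Put $s=\operatorname{sign}(\sin2\psi)$ and $\xi=|\cos2\psi|+h^4$. We have $\Theta_{3t+1}v=z\Theta_{3t}v$ and $\Theta_{3t+1}v^\perp=\Theta_{3t}v^\perp$. In the basis $(v,v^\perp)$, the matrix $[\Theta_{3t+1},\Theta_{3t+1}]$ therefore has entries
$$
\begin{aligned}
v^T\Gamma^2v&=-2t-\tfrac32+O^*(\xi)+O(h|\omega_{4t+2}|),\\
(v^\perp)^T\Gamma^0v^\perp&=-2t+O^*(h^4),\\
v^T\Gamma^1v^\perp&=\tfrac12(\Gamma^1_{11}-\Gamma^1_{22})\sin2\psi-\Gamma^1_{12}\cos2\psi\\
&=3s(\rho^*_{t+1}-\rho_t)+O^*(\xi h^8+\nu_t).
\end{aligned}
$$
The last line uses $\gamma_{3t+1}=0$, which gives $\Gamma^1_{12}=O^*(h^8)$.

Thus $\theta$ exists. Up to $O(h^{12})$, it equals the off-diagonal entry divided by the gap between the diagonal entries. If $\omega_{4t+2}\ne0$, then $|\rho^*_{t+1}-\rho_t|\le h^{10}$, so the $O(h)$ change in the gap costs only $O^*(h^{11})$. Therefore
$$
\theta=2s(\rho^*_{t+1}-\rho_t)+O^*(\xi h^8+\nu_t),\tag{10}
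$$
and (5) gives
$$
\rho_{t+1}=\rho^*_{t+1}+O^*(\xi h^8+\nu_t).\tag{11}
$$
The error in (11) is $O^*(h^{12})$ in a quiet idle tick and $O^*(h^{11})$ in every tick.

The constants do not compound. The estimates for an idle tick use only (8), and those for any other tick use (8) and the estimate for one idle tick. Applying (11) to the preceding tick as well, (5) and (10) show that the two tape updates are within $O^*(h^{11})$ of the ideal updates.

**c) The single step.** Its matrix is $\Gamma^2$ in (7), evaluated at the updated $\rho,y$. The first diagonal entry exceeds the second by $1+h\omega_{4t+2}+O^*(h^8)$. By (8) and Lemma 5(ii), the off-diagonal entry is $\ell_t(y)+O^*(h^{11})$. If $\omega_{4t+2}\ne0$, then $\ell_t(y)=O^*(h^{10})$ by Lemma 5(i). In every case,
$$
\theta'=\ell_t(y)+O^*(h^{11}).
$$

**d) Accumulated error.** Let $x$ and $x'$ be the sums of $y_e-y_e^*$ over even and odd $e-t$, respectively. By b), a double step changes them by $O^*(h^{11})$. By c), a single step adds $-2x-x'+O^*(h^{11})$ to the error in cell $t$. Passing to the next tick exchanges the parities. One tick therefore acts by
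$$
\binom{x}{x'}\longmapsto\begin{pmatrix}0&1\\-1&-1\end{pmatrix}\binom{x}{x'}+O^*(h^{11}).
$$
The cube of this matrix is $I$, and there are fewer than $L$ ticks. Hence $x,x'=O^*(h^{11})$ through the current step. Each cell is updated at most three times, so its error is also $O^*(h^{11})$. For large $c_1$, these errors and the error in (11) are below $h^{10}$. This completes the induction.

The eigenvalue gaps follow from a), b) and c). The last claim is a) applied to tick $\tau_n$. ∎

**Theorem 2.** *There is an absolute constant $c$ with the following property. Given a circuit with $n$ gates, define $A=O(n^3)$ and $C$ as above, and put*
$$
N=K=4A,\qquad X_0=D,\qquad Y_0=J+h^{13}C .
$$
*Then $X_0$ has entries in $\{0,\pm1\}$ and condition number at most $N$, and the entries of $Y_0$ have $O(\log N)$ bits. For all real $X,Y$ within $N^{-c}$ of $X_0,Y_0$:*

1. *For every $a<A$, the eigenvalues of $G(\mathcal V_a)$ lie in $[\frac12,2]$ and differ by at least $N^{-c}$.*
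2. *Row $4\tau_n+1$ of $\hat Y_a$ is within $\frac1{100}$ of $(0,0)$ for $a<A$, and within $\frac1{100}$ of $(\frac12,\frac12s_n)$ for $a=A$.*

*Proof.* The claims about $X_0,Y_0$ follow from their definitions. Take $\varepsilon=h^{13}$, and choose $c$ so that $N^{-c}\le\varepsilon^2$. Proposition 2 gives a run of Algorithm 1 with tolerance $O^*(h^{13})\le h^{12}$, so Proposition 3 applies.

The eigenvalues of $G(\mathcal V_a)$ are $1+O^*(h^{13})$. Their gap is at least $2h^{22}-O^*(h^{26})\ge h^{22}$. This proves (i).

Since $(1-z)Z_a=I-\Theta_a$ and $\Theta_a(1)=I$, block $k$ of $Z_a$ is the sum of the coefficients of $\Theta_a$ of degree greater than $k$. The row in (ii) is the first row of block $2\tau_n$.

For $a<A$, the first row of $\Theta_a$ is within $O^*(h^8)$ of a polynomial of degree at most $2\tau_n$. This follows from (6), with one further degree-one factor when $a=3t+1$. For $a=A$, that row is
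$$
z^{2\tau_n}e_1^T\bigl(I+(z-1)v_{A-1}v_{A-1}^T\bigr)+O^*(h^8).
$$
The required row of $Z_a$ is thus $O^*(h^8)$ for $a<A$, and $(\frac12,\frac12s_n)+O^*(h^3)$ for $a=A$. Finally, $\hat Y_a=Z_a+O^*(h^{13})$. ∎

### 5.2 Runtime

An instance of the *PLS sign problem* consists of rational $X,Y$, a number $A\le K$, a position in $\hat Y_A$, and an integer $b$ in unary. The following are promised:

- $\|X\|,\|Y\|\le b$ and $X^TX\succeq b^{-2}$.
- For each $a<A$, the top eigenvalue of $G(\mathcal V_a)$ exceeds zero and all other eigenvalues by at least $1/b$.
- The specified entry of $\hat Y_A$ has modulus at least $\frac14$.

The task is to find the sign of that entry. Any approximation with absolute error below $\frac14$ solves it.

**Theorem 3.** *The PLS sign problem is in $\mathsf{NC}^2$ for $M=1$ and is $\mathsf P$-complete for every fixed $M\ge2$.*

*Proof.* The case $M=1$ is Proposition 1.

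For $M=2$, Theorem 2 reduces circuit evaluation to the problem, with $b$ polynomial in $n$. Each entry of $Y_0$ is found by scanning the gates and wires and computing with $O(\log n)$-bit numbers. The reduction therefore uses logarithmic space. For larger $M$, append zero columns to $Y_0$, which leaves every $\mathcal V_a$ unchanged.

For membership in $\mathsf P$, run (2) with unit weight vectors. The exact weights are orthonormal by the normal equations. The matrix inverted in (1) then has eigenvalues at least $b^{-2}$, the eigenvalue gap is at least $1/b$, and $\|S\tilde q\|^2\ge1/b$ for unit $\tilde q$. In an inverse polynomial neighborhood of the exact weights, the next weight is therefore, up to sign, a Lipschitz function of the previous weights with constant $(bK)^{O(1)}$. Working with $O(A\log(2bK))$ bits gives the required accuracy in polynomial time. ∎

## 6. Additional consequences

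**Backward error.** Theorem 2 gives the same sign throughout a ball of radius $N^{-c}$. It therefore remains $\mathsf P$-hard to return approximate fitted values for *some* data set in that ball, even if the algorithm may choose which one.

**Choosing the number of components.** Take one validation object whose predictors are row $4\tau_n+1$ of $X_0$ and whose response is $(0,1)$. Its squared prediction error is close to $1$ for every $a<A$. At $a=A$, it is close to $\frac12$ if $s_n=1$ and close to $\frac52$ otherwise. Finding the $a\le A$ with the smallest validation error is thus $\mathsf P$-hard.

**Centering.** Appending the rows of $(-X_0,-Y_0)$ centers the data and doubles both $X^TX$ and $X^TY$. The regression coefficients do not change, so Theorem 3 also holds for centered data.

**Limitations.** Theorem 3 is a worst-case statement with $A$ proportional to $K$, whereas Theorem 1 applies on every open set of data whenever $2A\le\min(N,K)$. Neither theorem addresses SIMPLS (de Jong, 1993), which defines a different model for $M\ge2$.

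Some growth of the condition number $\kappa$ of $X$ is necessary in Theorem 2. Let $\delta_a$ be the squared Frobenius distance from $\hat Y_a$ to the least squares fit. Optimizing along the next weight alone gives
$$
\delta_a-\delta_{a+1}\ge\frac{\|S(\mathcal V_a)\|^2}{\|X\|^2}\ge\frac{\delta_a}{M\kappa^2}.
$$
For bounded $M$ and $\kappa$, only logarithmically many components therefore matter at inverse polynomial accuracy.

## 7. Conclusion

The loop over components can be removed from PLS1 (Proposition 1), but a second response makes it essential. Exact computation then needs $A$ successive rounds of square roots, and larger eigendecompositions reduce this by at most a factor logarithmic in their size (Theorem 1). Approximate computation can evaluate any Boolean circuit, even under small perturbations of the data (Theorem 2), and is $\mathsf P$-complete (Theorem 3).

For implementers, this marks the limit of improvements such as those of Engstrøm (2026). Exact identities can make each PLS2 component cheaper and more parallel, but they cannot remove the dependence of each component on the one before it.
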